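# Periodic trawl processes with an unknown kernel: Minimax bounds for the supGamma parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately the parameters of the supGamma trawl function $g(x)=(1+x/\alpha)^{-H}$ can be estimated from $n$ observations of a periodic trawl process. The period is a known multiple of the fixed sampling step, and the periodic kernel is unknown. For a Gaussian Lévy seed, no estimator of $H$ is locally uniformly $\sqrt n$-consistent, even if $\alpha$ is known and the kernel is smooth. With $\ell_n=\log n/\log\log n$, the minimax rate is $n^{-1/2}\ell_n^{3/2}$ for $1<H<2$, $n^{-1/2}\ell_n^{3/2}\log\ell_n$ for $H=2$, and $n^{-1/2}\ell_n^{3H-9/2}$ for $H>2$. One explicit estimator attains all three rates. For the same seed and kernels with $s$ bounded derivatives, $\alpha$ cannot be estimated faster than $(\log n)^{-2s-2}$. This is sharp up to a power of $\log\log n$ for kernels bounded away from zero at the origin.

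*MSC2020 subject classifications:* Primary 62M09, 62C20, 60G10; secondary 62M15, 60G57, 41A05.

## 1 Introduction

Electricity prices combine a weekly pattern with serial correlation that dies out slowly. The exponent of this decay decides whether the series has long memory, and it has to be estimated without knowing the shape of the pattern.

Trawl processes were introduced by Barndorff-Nielsen (2011), with a precursor in Wolpert & Taqqu (2005). Veraart (2023) obtained *periodic* trawl processes by inserting a periodic kernel $p$, and Nørgaard & Sauri (2026) have since applied them to electricity loads. Section 5.2 of Veraart (2023) treats the supGamma trawl function with known period, known $\alpha$ and unspecified continuous $p$. It proposes a moment estimator of $H$ and states a central limit theorem at rate $\sqrt n$ for $H>2$. Two questions are left open there. One is the long-memory range $1<H\le2$, which contains the values fitted to the price data. The other is why the fit appears insensitive to $\alpha$.

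For finite-dimensional models with short memory, $\sqrt n$-asymptotics for moment estimators are given by Curato & Stelzer (2019), Bennedsen et al. (2023) and Veraart (2023, Section 6). Memory estimation for non-periodic processes of trawl type is studied by Faÿ et al. (2007) and Doukhan et al. (2020). The closest minimax results concern general Gaussian series. Giraitis et al. (1997) found the optimal rates under local smoothness of the spectral density, and Iouditsky et al. (2001) obtained the rate $(\log n/n)^{1/2}$ for an analytic short-memory factor. Their lower bounds do not apply here, because our alternatives must again be supGamma periodic trawl processes. We are not aware of an earlier lower bound for either parameter of this model.

Several of our tools come from elsewhere. We use the slice decomposition of Noven (2016) and Leonte & Veraart (2022). Our estimator is a form of Richardson extrapolation, and the idea of keeping it well conditioned through integer nodes of Chebyshev type appears in Low et al. (2019). The lower bounds use stable analytic continuation, see Demanet & Townsend (2019), and moment matching, as in Lepski et al. (1999).

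### 1.1 Outline and main contributions of the article

Section 2 describes the model and shows by an example that the existing moment estimator of $H$ can be inconsistent. Section 3 contains the main result: for a Gaussian seed, no other estimator restores the rate $\sqrt n$ locally uniformly, and we find the exact minimax rate for every $H>1$. Our estimator also comes within a power of $\log n$ of the parametric rate for every seed with four moments, under both short and long memory. Section 4 shows that, for a Gaussian seed, $\alpha$ admits only logarithmic rates. Section 5 concludes, and the proofs are in the Appendix.

## 2 SupGamma periodic trawl processes

### 2.1 Background

Let $L$ be a homogeneous Lévy basis on $\mathbb R^2$ whose seed $L'$ has variance one and finite fourth cumulant $\kappa_4$. Let $p$ be bounded, measurable and $\tau$-periodic, and let $g(x)=(1+x/\alpha)^{-H}$ with $\alpha>0$ and $H>1$. The periodic trawl process is
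$$Y_t=\int_{\mathbb R\times(-\infty,t]}p(t-u)\,\mathbb I_{(0,g(t-u))}(x)\,L(dx,du).$$
We take the sampling step as the unit of time and observe $Y_1,\dots,Y_n$. Throughout, $\tau\in\mathbb N$ is known.

For an integer $s\ge1$, put $\|p\|_s=\max_{0\le i\le s}\|p^{(i)}\|_\infty$, where $p^{(s-1)}$ is required to be Lipschitz. For $K>1$, let $\Theta(K)$ be the set of models with
$$1+K^{-1}\le H\le K,\quad K^{-1}\le\alpha\le K,\quad \|p\|_\infty\le K,\quad \int_0^\tau p^2\ge K^{-1},\quad \kappa_4\le K .$$
Let $\Theta_s(K)$ be the subset on which, in addition, $\|p\|_s\le K$ and $|p(0)|\ge K^{-1}$.

### 2.2 Second-order properties

By Veraart (2023, Proposition 5), the autocovariance function is
$$\gamma(h)=\int_0^\infty p(u)p(u+h)g(u+h)\,du,\qquad h\ge0. \tag{1}$$
Proposition 6 of that article asserts that $\gamma(h)/\int_h^\infty g$ is $\tau$-periodic. This leads to the estimator
$$\widehat H_{\rm MM}=1+\log\frac{\widehat\rho(1+\tau)}{\widehat\rho(1)}\Big/\log\frac{\alpha+1}{\alpha+1+\tau},$$
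where $\widehat\rho$ is the sample autocorrelation. The assertion is correct for exponential trawl functions. In general, however, the mean value point in its proof depends on $h$, and the conclusion fails.

**Example 1.** Let $\mathbb E(L')=0$, $\tau=4$ and $p(u)=\sin(\pi u/2)$. If $Z$ has the Gamma$(H,1)$ law, then $g(u+h)=g(h)\,\mathbb E e^{-uZ/(\alpha+h)}$. Hence, for $h=1,5,9,\dots$,
$$\gamma(h)=\frac12\int_0^\infty\sin(\pi u)g(u+h)\,du=\frac{g(h)}{2\pi}\,\mathbb E\Big[\Big(1+\frac{Z^2}{\pi^2(\alpha+h)^2}\Big)^{-1}\Big].$$
Along these lags, $\gamma(h)/\int_h^\infty g$ is positive and tends to zero, so it is not periodic. By ergodicity, $\widehat H_{\rm MM}$ converges almost surely. The formula shows that its limit is $H+1+O(1/\alpha)$ as $\alpha\to\infty$.

Our estimator rests on the following exact identity instead.

**Proposition 1.** *Let $X_j=Y_{j\tau}-Y_{(j-1)\tau}$. There are independent centred random variables $\xi_{j,m}$, $j\in\mathbb Z$, $m\ge1$, such that $X_j=\sum_{m\ge1}(\xi_{j,m}-\xi_{j-m,m})$ and*
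$$b(m):=\operatorname{Var}(\xi_{j,m})=-\mathbb E(X_jX_{j+m})=\int_0^\tau p^2(u)\,[g(u+(m-1)\tau)-g(u+m\tau)]\,du .$$
*The fourth cumulant of $\xi_{j,m}$ is at most $\kappa_4\|p\|_\infty^2b(m)$. Uniformly on $\Theta(K)$, we have $b(m)\asymp m^{-H-1}$ and*
$$\log b(m)=\log b_0-(H+1)\log m+\Phi(1/m),\qquad m\ge1/c_*. \tag{2}$$
*Here $b_0\asymp1$, the constant $c_*>0$ depends only on $K$ and $\tau$, and $\Phi$ is holomorphic with $|\Phi|\le1$ on $\{|z|\le 2c_*\}$.*

## 3 Inference for the memory parameter

Put $\varphi_H(x)=\int_1^{2\pi/x}t^{1-H}dt$ for $0<x\le\pi$, and $\Lambda_H(M)=M^{H-3/2}\varphi_H(1/M)$. With $\ell_n=\log n/\log\log n$, define
$$r_n(H)=\frac{\Lambda_H(\ell_n^3)}{\sqrt n}\asymp\begin{cases}n^{-1/2}\,\ell_n^{3/2},&1<H<2,\\ n^{-1/2}\,\ell_n^{3/2}\log\ell_n,&H=2,\\ n^{-1/2}\,\ell_n^{3H-9/2},&H>2.\end{cases}$$

### 3.1 A lower bound

**Theorem 1.** *Let $L'\sim\mathrm N(0,1)$. Fix $H_0>1$, $\alpha>0$, $s\ge1$, $\varepsilon_0>0$ and a $\tau$-periodic $p_0\in C^s$. There is $c>0$ such that*
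$$\liminf_{n\to\infty}\ \inf_{\widehat H}\ \sup_{\substack{|H-H_0|\le r_n(H_0)\\ \|p-p_0\|_s\le\varepsilon_0}}\mathbb P_{H,\alpha,p}\big(|\widehat H-H|\ge c\,r_n(H_0)\big)\ge\frac13 .$$
*The infimum is over all estimators, including those that use the value of $\alpha$.*

The bound holds near every smooth seasonal pattern, and its order does not improve with $s$.

### 3.2 A rate-optimal moment estimator

Let $d=\lceil\ell_n\rceil$, $M=4d^3$ and $N=\lfloor n/(2\tau)\rfloor$. Consider the $d+9$ disjoint intervals
$$I_j=\Big[\frac{M}{(j+1/4)^2},\frac{M}{(j-1/4)^2}\Big],\ 1\le j\le d,\qquad I_{-j}=[2jM,(2j+1)M],\ 1\le j\le9 .$$
Let $\pi_j$ be the probability mass function on $I_j\cap\mathbb N$ proportional to $(m-\min I_j)^3(\max I_j-m)^3$. Define
$$w(m)=\pi_j(m)\,\frac Mm\prod_{i\ne j}\ \sum_{k\in I_i\cap\mathbb N}\pi_i(k)\frac{m}{m-k}\qquad\text{for }m\in I_j,$$
and $w(m)=0$ outside these intervals. Finally, set
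$$\widehat b(m)=-\frac1N\sum_{j=2}^{N+1}X_jX_{j+m},\qquad \widehat H_n=-1-\frac{\sum_mw(m)\log\widehat b(m)}{\sum_mw(m)\log m}.$$
If this is undefined, put $\widehat H_n=2$. The estimator uses no knowledge of $H$, $\alpha$, $p$ or the seed.

**Theorem 2.** *For every $K>1$ there is $C<\infty$ such that, for all $x>0$,*
$$\limsup_{n\to\infty}\ \sup_{\Theta(K)}\ \mathbb P\Big(|\widehat H_n-H|>x\big\{r_n(H)+\sqrt{\kappa_4}\;n^{-1/2}\ell_n^{3H/2}\big\}\Big)\le\frac C{x^2}.$$

A Gaussian seed has $\kappa_4=0$, so $r_n(H)$ is its minimax rate for every $H>1$. For $H\ge3$ the second term is $O(r_n(H))$. In that range $r_n(H)$ is therefore also the minimax rate when the seed is unknown and $\kappa_4\le K$.

**Remark 1.** The scale $\ell_n^3$ can be understood as follows. By (2), the kernel contributes an unknown power series in $1/m$. Eliminating $d$ of its terms leaves a bias of about $d^{-d}$, so we need $d\asymp\ell_n$. Stable elimination uses lags near $M/j^2$, $j\le d$, and these are distinct integers once $M$ is of order $d^3$. The information on $H$ then comes from lags of order $M$, where the relative noise is $\Lambda_H(M)/\sqrt n$.

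**Remark 2.** The constants in $\widehat H_n$ were chosen to shorten the proof. For $\tau=7$ they require more than $10^5$ observations, so the estimator in this form only serves to show that the rate is attainable.

## 4 Inference for the scale parameter

For $\alpha$, the cost of an unknown kernel is much larger.

**Theorem 3.** *Let $s\ge1$.*

1. *Let $L'\sim\mathrm N(0,1)$. Fix $H>1$, $\alpha_0>0$, $\varepsilon_0>0$ and a $\tau$-periodic $p_0\in C^s$. There is $c>0$ such that, even when $H$ is known,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\alpha}\ \sup_{\substack{\alpha_0\le\alpha\le\alpha_0+\varepsilon_0\\ \|p-p_0\|_s\le\varepsilon_0}}\mathbb P_{H,\alpha,p}\big(|\widehat\alpha-\alpha|\ge c(\log n)^{-2s-2}\big)\ge\frac12 .$$
2. *For every $K>1$ there are estimators $\widehat\alpha_n$ and $C<\infty$ such that*
$$\sup_{\Theta_s(K)}\mathbb P\big(|\widehat\alpha_n-\alpha|>C\ell_n^{-2s-2}\big)\to0 .$$

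**Remark 3.** The proof of part 1 gives two models whose scale parameters differ by order $(\log n)^{-2s-2}$ and whose autocovariances agree to within $n^{-2}$ at every integer lag. This is in line with the insensitivity to $\alpha$ reported by Veraart (2023, Section 7).

## 5 Conclusion and outlook

With a Gaussian seed, an unknown periodic kernel costs an exact logarithmic factor in the estimation of $H$, and it rules out every polynomial rate for $\alpha$. These conclusions do not concern exponential trawl functions or kernels in a fixed finite-dimensional family.

The lower bounds extend to any model that contains the Gaussian seed. We have not determined the optimal rates for a fixed non-Gaussian seed, where statistics of higher order may help. The factor $(\log\log n)^{2s+2}$ between the two parts of Theorem 3 also remains open.

## A Appendix

### A.1 Preliminaries

The constants $c,C>0$ may change from line to line. In the lower bounds they depend on the quantities fixed in the theorem. In the upper bounds they depend only on $K$, $\tau$ and $s$. We take $n$ and $d$ large, and we use the following standard facts.

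**(T1)** Suppose that a parameter differs by $\delta$ between two laws at total variation distance at most $t$. Then, under one of them, any estimator errs by at least $\delta/2$ with probability at least $(1-t)/2$ (Tsybakov 2009, Theorem 2.2).

**(T2)** For positive definite $\Sigma$, the total variation distance between $\mathrm N(0,\Sigma)$ and $\mathrm N(0,\widetilde\Sigma)$ is at most $\frac32\|\Sigma^{-1/2}(\widetilde\Sigma-\Sigma)\Sigma^{-1/2}\|_{\rm HS}$ (Devroye et al. 2018, Theorem 1.1).

**(T3)** Markov's inequality: on an interval of length $l$, a polynomial $P$ of degree at most $D$ satisfies $\|P'\|_\infty\le2D^2l^{-1}\|P\|_\infty$. Consequently, $\sup_{[-D^{-2},1]}|P|\le C\sup_{[0,1]}|P|\le CD^2\int_0^1|P|$.

**(T4)** Bernstein's theorem: a function that is holomorphic and bounded by one on a fixed neighbourhood of a compact interval lies within $Ce^{-cD}$ of a polynomial of degree $D$ on that interval. For (T3) and (T4), see DeVore & Lorentz (1993).

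**(T5)** The two-constants theorem: let $\Omega\subset\mathbb C$ be an open rectangle, $J\subset\Omega$ a non-degenerate closed segment and $S\subset\Omega$ compact. There is $\vartheta\in(0,1)$ such that $\sup_S|F|\le(\sup_J|F|)^\vartheta(\sup_\Omega|F|)^{1-\vartheta}$ for all bounded holomorphic $F$ (Ransford 1995, Section 4.3).

Write $\varphi=\varphi_H$, $\Lambda=\Lambda_H$ and $\beta=\max(2-H,1/2)<1$. Both $\varphi(x)$ and $x^{2-H}\varphi(x)=\int_x^{2\pi}t^{1-H}dt$ are decreasing and bounded away from zero. For $2\le T\le T'$ we have $\int_T^{T'}t^{1-H}dt\le2T^{2-H}(T'/T)^\beta$. Hence
$$\varphi(x)\le C(y/x)^\beta\varphi(y),\qquad 0<x\le y\le\pi. \tag{3}$$

Let $U_l$ be the polynomial of degree $l$ defined by
$$U_l(\sin^2\vartheta)=\frac{\sin((2l+1)\vartheta)}{(2l+1)\sin\vartheta}.$$
Its zeros are $\sin^2(j\pi/(2l+1))$, $1\le j\le l$, and
$$U_l(0)=1,\qquad |U_l(x)|\le\min\{1,(l^2x)^{-1/2}\}\quad\text{on }[0,1]. \tag{4}$$

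### A.2 Proof of the second-order properties

*Proof of Proposition 1.* Consider the disjoint slices
$$S_{j,m}=\{(x,u):(j-1)\tau<u\le j\tau,\ \ g((j+m)\tau-u)\le x<g((j+m-1)\tau-u)\}.$$
A point of $S_{j,m}$ contributes to $Y_{i\tau}$ exactly when $j\le i<j+m$. By periodicity, its weight is $p(j\tau-u)$ for each such $i$.

Let $\xi_{j,m}$ be the centred version of $\int_{S_{j,m}}p(j\tau-u)L(dx,du)$. The means cancel in $X_j$, which gives the representation. The second and fourth cumulants of $\xi_{j,m}$ are $\int_{S_{j,m}}p^2$ and $\kappa_4\int_{S_{j,m}}p^4$. The only variable common to $X_j$ and $X_{j+m}$ is $\xi_{j,m}$, and it enters them with opposite signs. Finally,
$$b(m)=H\alpha^H\int_0^\tau\!\!\int_0^\tau p^2(u)(\alpha+u-u'+m\tau)^{-H-1}du'du=b_0m^{-H-1}\int(1+y/m)^{-H-1}\mu(dy),$$
where $\mu$ is a probability measure on $[\alpha/\tau-1,\alpha/\tau+1]$. Take $\Phi(z)=\log\int(1+yz)^{-H-1}\mu(dy)$. ∎

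### A.3 Proof of the lower bound for the memory parameter

In this subsection $H=H_0$. We construct a perturbation of the kernel that almost cancels the effect of changing $H$.

**The base kernel.** Choose disjoint non-degenerate closed intervals $J_0,\dots,J_\tau\subset(0,1)$. Let $\chi$ be smooth and $\tau$-periodic, with
$$\chi(v+l)=\mathbb I\{l=i\}\qquad\text{for }v\in J_i,\ 0\le i\le\tau,\ 0\le l<\tau .$$
Choose a $\tau$-periodic trigonometric polynomial $p_*$ and $\sigma>0$ such that $p=p_*+\sigma\chi$ satisfies $\|p-p_0\|_s\le\varepsilon_0/2$. Let $\gamma$ be the autocovariance function of $(H,\alpha,p)$.

The functions $p(\cdot+l)$, $0\le l<\tau$, are linearly independent on $[0,1]$. Indeed, suppose that $\sum_lc_lp(\cdot+l)=0$. Then $\sum_lc_lp_*(\cdot+l)$ vanishes on $J_\tau$, and hence everywhere by analyticity. Evaluation on $J_i$ now gives $\sigma c_i=0$.

**Two norms.** For an even sequence $a$ tending to zero, put
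$$\nabla a(h)=a(h)-a(h+\tau),\qquad [a]_\theta=\sup_{h\ge0}(1+h)^\theta|\nabla a(h)|,\qquad \widehat a(\lambda)=\sum_{h\in\mathbb Z}a(h)e^{ih\lambda}.$$
Let $x=x(\lambda)$ be the distance from $\lambda$ to $(2\pi/\tau)\mathbb Z$. Abel summation along each residue class modulo $\tau$ gives
$$|\widehat a(\lambda)|\le C\sum_{0\le h\le1/x}|a(h)|+\frac Cx\sum_{h>1/x}|\nabla a(h)|. \tag{5}$$
The same bound holds for the partial sums. For $\theta>1$, the right side is at most $C[a]_\theta\varphi_\theta(x)$, which is integrable. So $\widehat a$ has Fourier coefficients $a$ whenever $[a]_\theta<\infty$. Define
$$\mathcal N(a)^2=\int_{-\pi}^\pi\frac{|\widehat a(\lambda)|^2}{\varphi(x)^2}\big(1+(nx)^{-\beta}\big)\,d\lambda .$$
Fix $H'\in(1,H)$ with $2(H-H')+\beta<1$. Since $\varphi_{H'}(x)\le(2\pi/x)^{H-H'}\varphi(x)$, we obtain
$$\mathcal N(a)\le C[a]_{H'}\le C[a]_H. \tag{6}$$

**Lemma 1.** *Let $\widetilde\gamma$ be an autocovariance sequence tending to zero, with $[\widetilde\gamma]_{H'}<\infty$. The centred Gaussian laws of $n$ consecutive observations under $\gamma$ and $\widetilde\gamma$ are at total variation distance at most $C\sqrt n\,\mathcal N(\widetilde\gamma-\gamma)$.*

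*Proof.* Comparing Fourier coefficients with (1) shows that
$$\widehat\gamma(\lambda)=\sum_{k\ge1}\int_0^1[g(v+k-1)-g(v+k)]\,|S_k(v,\lambda)|^2dv,\qquad S_k(v,\lambda)=\sum_{j=0}^{k-1}p(v+j)e^{ij\lambda}. \tag{7}$$
By linear independence, $\int_0^1|S_\tau|^2dv\ge c$ for all $\lambda$. For $1\le m\le\pi/(\tau x)$,
$$|S_{m\tau}|=|S_\tau|\,\frac{\sin(m\tau x/2)}{\sin(\tau x/2)}\ge\frac{2m}\pi|S_\tau| .$$
Keeping only these terms in (7) gives $\widehat\gamma\ge cf_*$, where $f_*(\lambda)=\varphi(x(\lambda))$.

Up to a constant, we may therefore replace $\Sigma^{-1/2}$ in (T2) by $\Sigma_*^{-1/2}$, where $\Sigma_*$ is the Toeplitz matrix of $f_*$. Put $a=\widetilde\gamma-\gamma$. The resulting matrix represents the compression of multiplication by $\widehat a/f_*$ to the subspace $V=\operatorname{span}\{e^{ij\lambda}:1\le j\le n\}$ of $L^2(f_*d\lambda/2\pi)$. If $(P_j)$ is an orthonormal basis of $V$, its squared Hilbert–Schmidt norm is at most
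$$\frac1{2\pi}\int(\widehat a/f_*)^2\,f_*\sum_j|P_j|^2\,d\lambda .$$

Now $\sum_j|P_j(\lambda)|^2$ is the supremum of $|P(\lambda)|^2$ over unit vectors $P\in V$. Each $P\in V$ is reproduced by convolution with $\sum_{j=1}^ne^{iju}$. The Cauchy–Schwarz inequality and (3) give
$$f_*(\lambda)\sum_j|P_j(\lambda)|^2\le C\int_{-\pi}^\pi\min(n^2,u^{-2})\frac{f_*(\lambda)}{f_*(\lambda-u)}du\le C\int_{-\pi}^\pi\min(n^2,u^{-2})\Big(1+\frac{|u|}x\Big)^\beta du .$$
The last expression is at most $Cn(1+(nx)^{-\beta})$. ∎

Let $\Omega=\{-\alpha/2<\operatorname{Re}v<\tau+1,\ |\operatorname{Im}v|<1\}$. Let $\mathcal F$ be the real vector space of bounded holomorphic functions on $\Omega$ that are real on the real axis.

**Lemma 2.** *Let $i,v_0\in\{0,\dots,\tau\}$, $k\ge0$ and $0<\epsilon<1/2$. There is a real smooth function $\psi$ supported in $J_i$, with $\|\psi\|_s\le C^{k+1}\epsilon^{-C}$, such that*
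$$\Big|\frac{F^{(k)}(v_0)}{k!}-\int F\psi\Big|\le C^{k+1}\epsilon\sup_\Omega|F|\qquad\text{for all }F\in\mathcal F .$$

*Proof.* Let $J$ be the middle half of $J_i$. Cauchy's estimate, (T5) and Young's inequality give
$$|F^{(k)}(v_0)|/k!\le C^{k+1}\big(\epsilon^{-C_1}\sup_J|F|+\epsilon\sup_\Omega|F|\big).$$
By the Hahn–Banach theorem, a functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them. The first is integration against a signed measure on $J$ of total variation at most $C^{k+1}\epsilon^{-C_1}$.

Let $\psi$ be the convolution of this measure with a smooth probability density of width $c\,\epsilon^{C_1+1}$. It obeys the stated norm bound. Since $\sup_{J_i}|F'|\le C\sup_\Omega|F|$, the smoothing adds an error of at most $C^{k+1}\epsilon\sup_\Omega|F|$. ∎

The derivative of (1) with respect to the kernel, in the direction $\eta$, is
$$\mathcal D\eta(h)=\int_0^\infty[\eta(u)p(u+h)+p(u)\eta(u+h)]\,g(u+h)\,du .$$
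Below, congruences are modulo $\tau$, and $\langle l\rangle\in\{0,\dots,\tau-1\}$ is the residue of $l$. Sequences given for $h\ge0$ are extended evenly. The next lemma shows that the kernel can produce power-law corrections on each residue class separately.

**Lemma 3.** *Let $0\le r<\tau$, $k\ge0$, $0<\epsilon<1/2$ and $a_{r,k}(h)=\mathbb I\{h\equiv r\}(\alpha+h)^{-H-k}$. There is a real smooth $\tau$-periodic $\eta$ with*
$$\|\eta\|_s\le C^{k+1}\epsilon^{-C},\qquad [\mathcal D\eta-a_{r,k}]_H\le C^{k+1}\epsilon .$$

*Proof.* By periodicity, $\nabla\mathcal D\eta(h)$ is the integral defining $\mathcal D\eta(h)$, restricted to $[0,\tau]$. Fix $0\le i\le\tau$ and $0\le j<\tau$. Suppose that $\eta(v+j)=\psi(v)$ for $v\in J_i$, and that $\eta$ vanishes on the rest of $[0,\tau]$. Then
$$\nabla\mathcal D\eta(h)=\int_{J_i}\psi(v)\big[p(v+j+h)g(v+j+h)+p(v+\langle j-h\rangle)g(v+\langle j-h\rangle+h)\big]dv .$$
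On $J_i$ we have $p(v+l)=p_*(v+l)+\sigma\mathbb I\{\langle l\rangle=i\}$. So the bracket extends to a function $F_{i,j}(\cdot\,;h)\in\mathcal F$ bounded by $C(1+h)^{-H}$.

The function $\psi$ in Lemma 2 does not depend on $F$. Hence each sequence $h\mapsto F_{i,j}^{(k)}(v_0;h)/k!$ equals some $\nabla\mathcal D\eta$ up to an error $C^{k+1}\epsilon(1+h)^{-H}$, with $\eta$ of the required size. It remains to write $\nabla a_{r,k}$ as a bounded combination of these sequences.

For $i<\tau$, put $G_{i,j}=(F_{i,j}-F_{\tau,j})/\sigma$, so that
$$G_{i,j}(v)=\mathbb I\{h\equiv i-j\}\,g(v+j+h)+\mathbb I\{h\equiv j-i\}\,g(v+i+h).$$
It follows that
$$\mathbb I\{h\equiv r\}[g(v+h)-g(v+h+\tau)]=\begin{cases}G_{r,0}(v)-G_{0,\tau-r}(v+r),&r\ne0,\\ \tfrac12[G_{0,0}(v)-G_{0,0}(v+\tau)],&r=0.\end{cases}$$
The $k$th Taylor coefficient of the left side at $v=0$ is $\alpha^H\binom{-H}k\nabla a_{r,k}(h)$, and $|\binom{-H}k|\ge1$. ∎

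Next we approximate a logarithmic singularity by a polynomial, with no error at the first lags. Fix an integer $q\ge H+1$, and let $M=d^3$ for the rest of this subsection.

**Lemma 4.** *Let $A$ be holomorphic on $\{\operatorname{Re}\zeta>0\}$ and real on $(0,\infty)$, with $|A(\zeta)|\le C(1+|\log|\zeta||)$. There is a real polynomial $Q$ with $Q(0)=0$, degree at most $Cd$ and coefficients bounded by $C$, such that $R=A-Q$ has the following properties.*

1. *$R(M/(\alpha+h))=0$ for all integers $h\ge0$ with $\alpha+h\le d$.*
2. *$|\zeta^iR^{(i)}(\zeta)|\le C(1+|\log\zeta|)(1+\zeta)^{-q}$ for $0<\zeta\le d^2$ and $i=0,1,2$.*

*Proof.* Put
$$B(\zeta)=\prod_{h\ge0:\,\alpha+h\le d}\Big(1-\frac{(\alpha+h)\zeta}M\Big),\qquad \omega(\zeta)=B(\zeta)\,U_d(\zeta/d^2)^{2q+8}.$$
Both $B$ and $U_d(\cdot/d^2)$ have degree at most $d$ and are bounded by one on $[0,d^2]$. By (T3), their first two derivatives are bounded there by four. Thus (4) gives
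$$|\omega^{(i)}(\zeta)|\le C\zeta^{-q-3},\qquad 1\le\zeta\le d^2,\quad i\le2. \tag{8}$$
The zeros of $\omega$ are positive, the smallest lies in $(2,3)$, and the sum of their reciprocals is at most $C$. Since $\omega(0)=1$, we have $|\omega(z)|\le C$ for $|z|\le5/4$, and $|\omega(z)|\ge c|z|$ for $1/2\le\operatorname{Re}z\le3/2$.

Integrating downwards along the line $\operatorname{Re}z=x_0\in[1/2,3/2]$, define
$$Q(\zeta)=\frac\zeta{2\pi i}\int\frac{A(z)}{z\,\omega(z)}\,\frac{\omega(z)-\omega(\zeta)}{z-\zeta}\,dz .$$
The integrand is $O(|z|^{-2}\log|z|)$. So $Q$ is a real polynomial of degree at most $\deg\omega$, and it does not depend on $x_0$. Off the line, Cauchy's formula gives
$$Q(\zeta)=A(\zeta)\,\mathbb I\{\operatorname{Re}\zeta>x_0\}-\zeta\omega(\zeta)T(\zeta),\qquad T(\zeta)=\frac1{2\pi i}\int\frac{A(z)\,dz}{z\,\omega(z)(z-\zeta)} .$$
At distance at least $1/4$ from the line, $T$, $T'$ and $T''$ are bounded by $C$.

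Taking $x_0=1/2$ gives $R=\zeta\omega T$ on $[1,\infty)$. This proves the first property and, by (8), the second for $\zeta\ge1$. Taking $x_0=3/2$ gives $|Q|\le C$ on $\{|\zeta|\le5/4\}$. This bounds the coefficients of $Q$ and its first two derivatives on $[0,1]$. Cauchy's estimate for $A$ then yields the second property for $\zeta\le1$. ∎

**Lemma 5.** *Let $\dot\gamma=\partial\gamma/\partial H$. There are a constant $C_2\ge1$ and, for each large $d$, a real smooth $\tau$-periodic $\eta$ such that*
$$\|\eta\|_s\le M^{C_2d},\qquad \mathcal N(\dot\gamma+\mathcal D\eta)\le C/\Lambda(M).$$

*Proof.* Write $t=\alpha+h$ and $r=\langle h\rangle$. Then
$$\dot\gamma(h)+\log(M/\alpha)\gamma(h)=-\alpha^H\int_0^\infty p(u)p(u+r)(t+u)^{-H}\log\frac{t+u}M\,du=:t^{1-H}A_r(M/t).$$
For fixed $r$, the integral is holomorphic in $\operatorname{Re}t>0$, where $|t+u|\asymp|t|+u$. Hence $A_r$ satisfies the hypothesis of Lemma 4, uniformly in $M$. Write $A_r(\zeta)=\sum_{k\ge1}c_{r,k}\zeta^k+R_r(\zeta)$ accordingly. This gives
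$$\dot\gamma+\log(M/\alpha)\gamma=\sum_{r=0}^{\tau-1}\sum_{1\le k\le Cd}c_{r,k}M^ka_{r,k-1}+a,\qquad a(h)=t^{1-H}R_{\langle h\rangle}(M/t).$$

Apply Lemma 3 to each term of the double sum, with $\epsilon=M^{-C'd}$ and $C'$ large. We obtain $\eta_1$ with $\|\eta_1\|_s\le M^{Cd}$ such that the double sum equals $\mathcal D\eta_1+a'$ and $[a']_H\le M^{-H}$. Since $\mathcal Dp=2\gamma$, the function $\eta=\frac12\log(M/\alpha)\,p-\eta_1$ satisfies $\dot\gamma+\mathcal D\eta=a+a'$. By (3) and (6), $\mathcal N(a')\le CM^{-H}\le C/\Lambda(M)$.

It remains to bound $\mathcal N(a)$. By Lemma 4, $a(h)=0$ for $t\le d$, and
$$|\nabla^ia(h)|\le Ct^{1-H-i}\min(1,t/M)^q\,(1+|\log(t/M)|),\qquad t\ge d,\quad i\le2. \tag{9}$$
At the at most $2\tau$ lags with $d-2\tau<t<d$, we have $|\nabla^2a(h)|\le Cd^{1-H-2q}\log d\le CM^{-H}$. Therefore $\sum_{h\ge0}|\nabla^2a(h)|\le CM^{-H}$. As $a$ vanishes near the origin, two summations by parts give $|\widehat a(\lambda)|\le Cx^{-2}M^{-H}$.

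Put $y=Mx$. For $y\le1$, (5) and (9) give
$$|\widehat a(\lambda)|\le C(M^{2-H}+x^{H-2})(1+|\log y|)^2 .$$
For $y\ge1$ we use (3), and for $y\le1$ the monotonicity of $\varphi(x)$ and $x^{2-H}\varphi(x)$. This yields
$$\frac{|\widehat a(\lambda)|}{\varphi(x)}\le\frac{CM^{2-H}}{\varphi(1/M)}\times\begin{cases}y^{-1},&y\ge1,\\(1+|\log y|)^2,&y\le1.\end{cases}$$
For $M\le n$, which is the only case needed, the weight in $\mathcal N$ is at most $1+y^{-\beta}$. Substituting $x=y/M$ gives $\mathcal N(a)^2\le CM^{3-2H}\varphi(1/M)^{-2}=C\Lambda(M)^{-2}$. The lemma is to be read with this condition $M\le n$. ∎

*Proof of Theorem 1.* Take $d=\lfloor\ell_n/(30C_2)\rfloor$ and $\eta$ as in Lemma 5. Then $M\le n$, $\|\eta\|_s\le n^{1/10}$ and $\Lambda(M)\asymp\sqrt n\,r_n(H)$. Let $\delta=c_1r_n(H)$ with $0<c_1\le1$, and let $\widetilde\gamma$ be the autocovariance function of $(H+\delta,\alpha,p+\delta\eta)$. This model is admissible because $\delta\|\eta\|_s\to0$.

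Expand the integrand of
$$\nabla\widetilde\gamma(h)=\int_0^\tau(p+\delta\eta)(u)\,(p+\delta\eta)(u+h)\,g(u+h)\Big(1+\frac{u+h}\alpha\Big)^{-\delta}du$$
to first order in $\delta$. The remainder is at most $C\delta^2n^{1/5}(1+h)^{-H}\log^2(2+h)$, so
$$[\widetilde\gamma-\gamma-\delta(\dot\gamma+\mathcal D\eta)]_{H'}\le C\delta^2n^{1/5}.$$
By (6) and Lemmas 1 and 5, the total variation distance between the two models is at most
$$C\sqrt n\,\big(\delta/\Lambda(M)+\delta^2n^{1/5}\big)\le Cc_1+o(1).$$
Choose $c_1$ so that this is eventually below $1/3$, and apply (T1). ∎

### A.4 Proof of the upper bound for the memory parameter

Now $d$, $M$, $N$ and $w$ are as in Section 3.2.

**Lemma 6.** *We have $\sum_mw(m)=0$ and $\sum_mw(m)\log m\ge c$. Uniformly on $\Theta(K)$,*
$$\Big|H+1+\frac{\sum_mw(m)\log b(m)}{\sum_mw(m)\log m}\Big|\le n^{-3/4}. \tag{10}$$
*Moreover, $w$ extends to a $C^2$ function supported in $[2d,19M]$, with $|w^{(i)}|\le CM^{-1-i}$ for $i\le2$.*

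*Proof.* Let the $m_j$ be independent with laws $\pi_j$. Put $\zeta_j=M/m_j$ and
$$\omega(\zeta)=\prod_j(1-\zeta/\zeta_j),\qquad \Pi_j(m)=\frac Mm\prod_{i\ne j}\Big(1-\frac{m_i}m\Big)^{-1}.$$
Then $w=\pi_j\,\mathbb E\Pi_j$ on $I_j$, and $\Pi_j(m_j)=-1/\omega'(\zeta_j)$. So, for any function $\Psi$,
$$\sum_mw(m)\Psi(M/m)=-\mathbb E\sum_j\frac{\Psi(\zeta_j)}{\omega'(\zeta_j)} .$$
The partial fraction expansion of $1/\omega$ gives
$$\sum_j\frac1{\omega'(\zeta_j)}=0,\qquad \sum_j\frac{\log\zeta_j}{\omega'(\zeta_j)}=\int_0^\infty\frac{du}{\omega(-u)} .$$
Since $\sum_jm_j\le CM$, we have $\omega(-u)\le e^{Cu}$. The first two claims follow.

On the circle $|\zeta|=c_*M$ we have $|\omega(\zeta)|\ge\prod_j(c_*m_j-1)\ge(c_*d)^d$. The residue theorem gives
$$\Big|\sum_mw(m)\Phi(1/m)\Big|\le CM(c_*d)^{-d}=n^{-1+o(1)} .$$
Together with (2), this proves (10).

For the last claim, let $j\ge1$ and let $m\in I_j$ be real. For $i\ge1$ with $i\ne j$, the definition of the intervals gives
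$$\Big|1-\frac{m_i}m\Big|\ge\Big|1-\frac{j^2}{i^2}\Big|\Big(1-\frac1{2|i-j|}\Big)\Big(1\pm\frac1{4i}\Big)^{-2},$$
with the plus sign for $i<j$ and the minus sign for $i>j$. For $i>j$ the right side is less than one, so we may extend the product to all $i\ge1$, $i\ne j$. By the product formula for the sine, the first factors multiply to $1/2$. The logarithm of the product of the others is $-\frac32\log j+O(1)$. Each of the nine negative indices $i$ satisfies $|1-m_i/m|\ge cj^2$. Hence
$$|\Pi_j(m)|\le Cj^{2+3/2-18}.$$

Further, $m\ge cM/j^2$ and $|m-m_i|\ge cM/j^3$ for $i\ne j$. Therefore
$$\frac{\Pi_j'(m)}{\Pi_j(m)}=-\frac1m-\sum_{i\ne j}\frac{m_i}{m(m-m_i)}$$
is bounded by $Cj^5/M$, and its derivative by $Cj^8/M^2$. The length of $I_j$ is at least $M/j^3\ge4$. So $\pi_j$, extended by its defining formula on $I_j$ and by zero elsewhere, is $C^2$ with $|\pi_j^{(i)}|\le C(j^3/M)^{1+i}$. Altogether,
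$$|w^{(i)}|\le Cj^{5i-23/2}M^{-1-i}\le CM^{-1-i}\quad\text{on }I_j,\qquad i\le2.$$

For $j<0$ we have $m\ge2M$. Then $1-m_i/m\ge1-\frac12(i-\frac14)^{-2}>0$ for $i\ge1$, and $|1-m_i/m|\ge c$ for the remaining $i\ne j$. The same estimates thus hold with $j$ replaced by one. ∎

*Proof of Theorem 2.* Put $v=w/b$. By (2) and Lemma 6, $v$ extends to a $C^2$ function supported in $[2d,19M]$, with $|v^{(i)}|\le CM^{H-i}$ for $i\le2$. Consider
$$T=\sum_mv(m)\widehat b(m)=-\frac1N\sum_{j=2}^{N+1}X_jZ_j,\qquad Z_j=\sum_mv(m)X_{j+m}.$$
This is a quadratic form in the independent variables $\xi_{j,m}$. Its variance is the variance it would have for Gaussian $\xi_{j,m}$, plus the sum of the fourth cumulants multiplied by the squared diagonal coefficients.

The coefficient of $\xi_{j,m}^2$ is $v(m)/N$ for $2\le j\le N+1$, and zero otherwise. So the cumulant part is at most
$$\frac{C\kappa_4}N\sum_mv(m)^2b(m)=\frac{C\kappa_4}N\sum_mv(m)w(m)\le\frac{C\kappa_4M^H}N .$$

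With $\gamma_{XZ}(l)=\mathbb E(X_0Z_l)$, and similarly for the other pairs, the Gaussian part is
$$\frac1N\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)\big[\gamma_{XX}(l)\gamma_{ZZ}(l)+\gamma_{XZ}(l)\gamma_{XZ}(-l)\big].$$
All these covariances are bounded by $M^C(1+|l|)^{-2}$. Passing to the unweighted sum over $\mathbb Z$ therefore costs at most $M^C/N^2$. By Parseval's identity, the unweighted sum is at most $C\int f_X^2|\widehat v|^2$. Here $\widehat v(\lambda)=\sum_mv(m)e^{im\lambda}$ and, by Proposition 1 and (3),
$$f_X(\lambda)=\sum_mb(m)|1-e^{im\lambda}|^2\le C\lambda^2\varphi(|\lambda|)\le C\varphi(1/M)(\lambda^2+M^{-2}).$$
A second use of Parseval's identity gives
$$\int f_X^2|\widehat v|^2\le C\varphi(1/M)^2\sum_m\Big[\big(v(m+1)-2v(m)+v(m-1)\big)^2+M^{-4}v(m)^2\Big]\le C\Lambda(M)^2 .$$
Since $\Lambda(M)\ge c\sqrt M$, we conclude that
$$\operatorname{Var}(T)\le C\big(\Lambda(M)^2+\kappa_4M^H\big)/n. \tag{11}$$

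The same decomposition, with the summability of $\gamma_{XX}$, shows that each $\widehat b(m)$ has variance at most $C/n$. So does $N^{-1}\sum_{j=2}^{N+1}X_j^2$. Outside an event of probability $CMn^{-1/3}$, all these statistics with $m\le19M$ lie within $n^{-1/3}$ of their means. Expanding the logarithms and using (10), we then have
$$\widehat H_n-H=-\frac{T-\mathbb ET}{\sum_mw(m)\log m}+O(M^Cn^{-2/3}).$$
The remainder is $o(r_n(H))$, uniformly on $\Theta(K)$. The result follows from (11) and Chebyshev's inequality. ∎

### A.5 Proofs for the scale parameter

*Proof of Theorem 3, part 1.* Let $p\not\equiv0$ be a $\tau$-periodic trigonometric polynomial with $\|p-p_0\|_s\le\varepsilon_0/2$. Let $g$ and $\gamma$ belong to $(H,\alpha_0,p)$. For $0<\delta<1$ and a $1$-periodic function $\phi$ with $|\phi|\le1/2$, consider the alternative
$$\widetilde\alpha=\alpha_0+\delta,\qquad \widetilde p(u)=(\alpha_0/\widetilde\alpha)^{H/2}\,p(u+\delta)\sqrt{1+\phi(u)} .$$
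For integers $h\ge0$, put $\Gamma_h(z)=\sum_{j\ge0}p(z+j)p(z+j+h)g(z+j+h)$. By (1),
$$\gamma(h)=\int_0^1\Gamma_h(v)\,dv,\qquad \widetilde\gamma(h)=\int_0^1(1+\phi(v))\Gamma_h(v+\delta)\,dv .$$
With $F=\Gamma_h(\cdot+\delta)$, this gives
$$\widetilde\gamma(h)-\gamma(h)=\int_0^1\phi F-\mathcal LF,\qquad \mathcal LF:=\int_{-\delta}^0F-\int_{1-\delta}^1F. \tag{12}$$

Let $D\ge s$ and $\delta=c_1D^{-2s-2}$ with $c_1\le1$. By (T3), every polynomial $G$ of degree at most $D+s$ satisfies
$$|\mathcal LG^{(s)}|\le C\delta D^{2s+2}\int_0^1|G|=Cc_1\int_0^1|G| .$$
By the Hahn–Banach theorem, there is $\psi$ with $\|\psi\|_\infty\le Cc_1$ and $\mathcal LG^{(s)}=\int_0^1\psi G$ for all such $G$. Define
$$\phi(v)=\int_v^1\frac{(u-v)^{s-1}}{(s-1)!}\,\psi(u)\,du,\qquad 0\le v\le1 .$$
The function $\psi$ annihilates polynomials of degree less than $s$. Hence $\phi,\dots,\phi^{(s-1)}$ vanish at both endpoints, and the periodic extension of $\phi$ satisfies $\|\phi\|_s\le Cc_1$. For small $c_1$, the alternative is therefore admissible. Integration by parts shows that the right side of (12) vanishes for every polynomial $F$ of degree at most $D$.

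The functions $\Gamma_h$ are holomorphic and bounded, uniformly in $h$, on a fixed neighbourhood of $[0,2]$. By (T4), $\sup_h|\widetilde\gamma(h)-\gamma(h)|\le Ce^{-cD}$. This is at most $n^{-2}$ for $D=\lceil C'\log n\rceil$ with $C'$ large. The term $k=1$ in (7) shows that the spectral density of $\gamma$ is bounded below. By (T2), the total variation distance is $O(1/n)$, and (T1) applies. ∎

*Proof of Theorem 3, part 2.* Put $P(y)=\alpha^Hp^2(y-\alpha)$ and
$$\overline b(m)=\sum_{k>m}b(k)=\tfrac12\mathbb E(X_0^2)-\sum_{k\le m}b(k)=\int_\alpha^{\alpha+\tau}P(y)(y+m\tau)^{-H}dy .$$
By the end of the proof of Theorem 2, the empirical version of $\overline b$ is within $n^{-1/4}$ of $\overline b$ on $\{0,\dots,19M\}$, with probability tending to one uniformly. We work on this event.

Fix a countable set of triples $(H,\alpha,p)$ that is dense among those allowed in $\Theta_s(K)$, using the supremum norm for $p$. Select the first triple whose $\overline b$ is within $2n^{-1/4}$ of the empirical version on $\{0,\dots,19M\}$. Mark its quantities by a tilde and set $\widehat\alpha_n=\widetilde\alpha$. If there is no such triple, put $\widehat\alpha_n=1$.

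*Step 1: the moments nearly agree.* Applying (10) to both models gives $|H-\widetilde H|\le M^Cn^{-1/4}$. Define
$$\nu(dy)=\big(P\,\mathbb I_{[\alpha,\alpha+\tau]}-\widetilde P\,\mathbb I_{[\widetilde\alpha,\widetilde\alpha+\tau]}\big)(y)\,dy,\qquad A(z)=\int(1+yz/\tau)^{-H}\nu(dy).$$
Then $A$ is holomorphic and bounded on a fixed disc about zero, and $|A(1/m)|\le n^{-1/5}$ for $1\le m\le19M$.

Let $k=\lfloor\ell_n/6\rfloor$, so that $k^k\le n^{1/6}$. Interpolate $A$ at the points $1/m$, $k<m\le2k$. On $\{|z|\le1/k\}$, the Lagrange basis polynomials are bounded by
$$\frac{(8k)^{k-1}}{(m-k-1)!\,(2k-m)!}\le C^k,$$
and Hermite's remainder is bounded by $(C/k)^k$. Thus $|A|\le(C/k)^k$ on that disc. Cauchy's estimate gives $|\int y^i\nu(dy)|\le C^kk^{-k/2}$ for $i\le k/2$.

This conclusion is symmetric in the two models, so we may assume that $\delta=\widetilde\alpha-\alpha>0$. A polynomial of degree at most $k/2$ that is bounded by $C$ on $[\widetilde\alpha,\widetilde\alpha+\tau]$ has coefficients bounded by $C^k$. Every such polynomial $F_1$ therefore satisfies
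$$\Big|\int F_1\,d\nu\Big|\le k^{-k/3}. \tag{13}$$

*Step 2: a test polynomial.* Let $q=2s+3$ and $l=\lfloor k/(4q)\rfloor$, and put
$$G(x)=\frac{x^s(1-x)^s}{s!}U_l(x)^q,\qquad F=G^{(s)},\qquad F_1(y)=F\big((y-\widetilde\alpha)/\tau\big).$$
By (4), we have $|G|\le Cl^{-2s}$ on $[0,1]$, $|G|\le Cl^{-q}$ on $[1/2,1]$, and $\int_0^1|G|\le Cl^{-2s-2}$. By (T3), $|F|\le C$ on $[0,1]$ and $|F|\le1/2$ on $[1/2,1]$. Moreover $F(0)=1$, and all zeros of $F$ lie in $(0,1]$ by Rolle's theorem. Hence $F(x)\ge(1+|x|)^l$ for $x\le0$.

Since $|p(0)|\ge1/K$ and $p$ is Lipschitz, we have $P\ge c$ on $[\alpha,\alpha+c]$. If $\delta>\tau/2$, it follows that $\int F_1d\nu\ge c(5/4)^l-C$, which contradicts (13). So $\delta\le\tau/2$. By the periodicity of $P$,
$$\int F_1d\nu=\int_\alpha^{\widetilde\alpha}P(y)[F_1(y)-F_1(y+\tau)]\,dy+\int_{\widetilde\alpha}^{\widetilde\alpha+\tau}(P-\widetilde P)(y)F_1(y)\,dy .$$
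The first integral is at least $c\delta$. After $s$ integrations by parts, the second is bounded in modulus by $C\int_0^1|G|\le Cl^{-2s-2}$. With (13), this gives $\delta\le C\ell_n^{-2s-2}$. ∎
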